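# Optimal Accuracy of Polynomial-Time Variational Inference under a One-Sided Spectral Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian linear model with $N$ binary latent variables has an Ising posterior. The largest eigenvalue of its interaction matrix is at most $\kappa$, the largest signal-to-noise ratio of a single variable, while its negative eigenvalues can be numerous and large. Mean-field inference approximates the log evidence of such a model up to a trace term of order $\kappa N$. We show that the best error attainable in polynomial time is $Ne^{-\Theta(1/\kappa)}$, unless NP = RP. For every design and every observation, our algorithm samples from a distribution within KL divergence $Ne^{-c/\kappa}$ of the posterior and estimates the log evidence to the same accuracy. For small fixed $\kappa$, both tasks are NP-hard at accuracy $Ne^{-50/\kappa}$. The proof adapts the covariance contraction that Titsias (2025) used to reduce the trace term of sparse Gaussian process bounds.

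## 1 Introduction

Distributions on $\{\pm1\}^N$ with a quadratic log density are basic models in probabilistic machine learning. They include Boltzmann machines and the posteriors of linear regression with two-point priors. The main tasks are to sample, to compute marginals and to evaluate the normalizing constant $Z$, called the evidence.

These tasks are intractable in general, and much work has gone into spectral conditions that make them easy. The Gibbs sampler mixes rapidly when the eigenvalues of the interaction matrix $J$ fit in an interval of length less than one (Eldan et al., 2022; Anari et al., 2022). Regression posteriors often violate this condition on one side only, because correlated covariates create large negative eigenvalues. Koehler et al. (2022) allow such eigenvalues at a cost exponential in their total magnitude. Mikulincer and Sohn (2025) remove this cost for a single delocalized outlier.

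These results leave open what can be computed when only the upper end of the spectrum is controlled. Suppose $J$ has zero diagonal and $\lambda_{\max}(J)\le\kappa$ for a small constant $\kappa$. Mean-field inference has error at most $\kappa/2$ per variable. Can a polynomial-time algorithm make this error vanish, and if not, how small can it be? We prove that it cannot vanish unless NP = RP, and that the optimal error per variable is $e^{-\Theta(1/\kappa)}$.

Our starting point is an idea of Titsias (2025). The classical sparse Gaussian process bound contains a trace term because its variational distribution keeps the conditional covariance of the prior. Multiplying that covariance by $s<1$ reduces the trace term, and costs only $\frac12(s-\log s-1)$ per dimension in KL divergence. The mean-field error above is also a trace term. Binary variables cannot be rescaled, so we apply the contraction to the dual variables of a convex program that repairs a sample. This removes the trace term on any subspace of small relative dimension. It also resolves a sign problem in the Fourier representation of $Z$, which lets us analyze the Gibbs sampler where it need not mix.

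Section 2 reviews the model and the trace bounds. Section 3 develops the algorithm, Section 4 discusses earlier work, and Section 5 gives the matching hardness result. Section 6 concludes. Proofs are in the appendices.

## 2 Background

A **$\kappa$-model** is a distribution on $\{\pm1\}^N$ of the form

$$
\mu(x)=\frac{e^{V(x)}}{Z},\qquad V(x)=h^\top x-\tfrac12x^\top Kx,\qquad K\succeq0,\quad \max_i k_{ii}\le\kappa .
$$

The field $h$ is arbitrary, and $\|K\|$ can be as large as $\kappa N$. If $y\sim\mathcal N(Xx,\sigma^2I)$ and $x$ has a product prior, the posterior has this form with $K=X^\top X/\sigma^2$.

The $\kappa$-models are exactly the Ising models $\mu\propto\exp(\frac12x^\top Jx+h^\top x)$ with zero diagonal and $\lambda_{\max}(J)\le\kappa$. To see this, take $K=\kappa I-J$ in one direction and $J=\operatorname{diag}(K)-K$ in the other.

We write $H$ for entropy, $m_\nu$ for the mean of $\nu$, $|\cdot|$ for the Euclidean norm and $\circ$ for the entrywise product. The letters $c,C$ denote positive absolute constants that may change between uses. The evidence lower bound of a distribution $q$ is the concave functional

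$$
\mathcal F(q)=\mathbb E_qV+H(q)=\log Z-\mathrm{KL}(q\|\mu).
$$

We often use the Donsker–Varadhan formula $\log\mathbb E_\pi e^{f}=\sup_\nu\{\mathbb E_\nu f-\mathrm{KL}(\nu\|\pi)\}$.

### 2.1 Bounds with a Trace Term

Let $q_m$ be the product distribution with mean $m$. Concavity of $V$ and subadditivity of entropy give $\log Z\le\max_m\{V(m)+H(q_m)\}$. This is a concave program, and at its solution $\mathcal F(q_m)\ge\log Z-\frac12\operatorname{tr}K$.

One can also relax only part of the interaction. Write $K=K_1+Q$ with $K_1,Q\succeq0$, and define

$$
Z(m)=\sum_x\exp\Big(V(x)+\tfrac12(x-m)^\top Q(x-m)\Big)\ \ge\ Z. \tag{1}
$$

The normalized summands form the $\kappa$-model $\mu_m$ with matrix $K_1$ and field $h-Qm$. If $m$ is the mean of $\mu_m$, then

$$
\mathcal F(\mu_m)=\log Z(m)-\tfrac12\operatorname{tr}\big(Q\operatorname{Cov}_{\mu_m}\big). \tag{2}
$$

This is the bound used by Koehler et al. (2022). Two observations guide what follows.

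**Remark 2.1.** Product distributions cannot give an exponentially small error. For $N/2$ disjoint pairs with coupling $\kappa$ and no field, the best product distribution has KL divergence of order $\kappa^2N$.

**Remark 2.2.** Low rank does not make the trace term small. For $K=Q=\kappa\mathbf 1\mathbf 1^\top$ and $h=0$, the term in (2) is $\kappa N/2$, although $\log Z(0)-\log Z=O(\log N)$. The distribution $\mu_0$ has the right mean but far too much variance in one direction.

## 3 Proposed Method: Exponentially Tight Bounds

Remark 2.1 leads us to use the Gibbs sampler for the moderate eigenvalues of $K$. Remark 2.2 leads us to contract its output along the large ones. The result is the following.

**Theorem 3.1.** There are $c>0$ and a randomized algorithm, with running time polynomial in the input size and $1/\varepsilon$, that has the following guarantees. Let $0<\varepsilon\le1/2$, and let $\mu$ be a $\kappa$-model with $\kappa\log(1/\varepsilon)\le c$.

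(a) The algorithm outputs a sample whose law $q$ satisfies $\mathrm{KL}(q\|\mu)\le\varepsilon N$.

(b) With probability at least $3/4$, it outputs $\hat F$ and $\hat m$ with $|\hat F-\log Z|\le\varepsilon N$ and $|\hat m-m_\mu|^2\le\varepsilon N$.

We use real arithmetic and treat eigendecomposition and convex quadratic programming as polynomial-time operations.

### 3.1 Removing the Trace Term

Fix a factorization $K=A^\top A$ with $A\in\mathbb R^{D\times N}$, an orthogonal projection $\Pi$ of rank $M$ on $\mathbb R^D$, and a centre $z\in[-1,1]^N$. For $x\in\{\pm1\}^N$ put

$$
d=x-z,\qquad \xi=(I-\Pi)Ad .
$$

Call a distribution $\pi$ **$(B,\rho)$-concentrated** if, for all $u\in\mathbb R^N$, $v\in\mathbb R^D$ and $w\in[-1,1]^N$,

$$
\log\mathbb E_\pi e^{\langle u+w,d\rangle+\langle v,\xi\rangle}\le B\Big(|u|^2+|v|^2+\sum_i(1-|z_i|)w_i^2+\rho N\Big). \tag{3}
$$

Set $\delta=\rho^{1/4}$, $\tau=16B/\delta$ and $\beta_0=-\frac{\delta}{\tau(1+\delta)}(h-Kz)$. To **correct** a sample $x$, solve the convex program

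$$
P(x)=\min_{t\in[0,1+\delta]^N}\Big\{\frac12\sum_i|d_i|(1-\delta-t_i)_++\frac{|A(t\circ d)-\xi|^2}{2\tau}+\langle\beta_0,t\circ d\rangle\Big\}. \tag{4}
$$

Then draw independent signs $x'_i$ with means $z_i+t_id_i/(1+\delta)$. Each mean lies between $z_i$ and $x_i$.

**Lemma 3.2.** Let $B\ge1$, $e^{-1/(8\kappa)}\le\rho\le1/16$ and $M\le\rho N$. Let $x\sim\nu$, and let $q$ be the law of $x'$. If $\mathrm{KL}(\nu\|\pi)\le\rho N$ for some $(B,\rho)$-concentrated $\pi$, then

$$
\mathcal F(q)\ge V(z)+H(\nu)-\tfrac12\mathbb E_\nu|\xi|^2-C_B\,\rho^{1/5}N, \tag{5}
$$

where $C_B$ depends only on $B$. For arbitrary $\nu$, (5) holds with the error $C_B\rho^{1/5}N$ replaced by $C_B\rho^{-1/2}(N+\mathbb E_\nu|\xi|^2)$.

For $z=m_\nu$ and $Q=A^\top\Pi A$, the first three terms in (5) sum to $\mathcal F(\nu)+\frac12\operatorname{tr}(Q\operatorname{Cov}_\nu)$. The correction therefore recovers the trace term up to the stated error.

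The proof bounds the dual of (4) using a Gaussian variational distribution with covariance $I-\Pi+s\Pi$. Two quantities compete:

$$
s\operatorname{tr}Q\qquad\text{and}\qquad \tfrac M2(s-\log s-1).
$$

They are the two terms of Titsias's bound in its spherical form. At the prior value $s=1$ the first can be $\kappa N$. At $s=\rho$ both are $O(\rho N\log(1/\rho))$.

### 3.2 Concentration with a Small Defect

Throughout this subsection, $\kappa$ is below an absolute constant and $\gamma=e^{-c_0/\kappa}$ for a suitable absolute $c_0>0$. No bound on $\|K\|$ is needed.

**Proposition 3.3.** Let $\pi(s)\propto e^{-|As|^2/2}$ be a $2\kappa$-model on $n$ variables with zero field. For all $u,v$,

$$
\log\mathbb E_\pi e^{\langle u,s\rangle+\langle v,As\rangle}\le\frac45\sum_i\log\cosh\frac{5u_i}{4}+\frac{|v|^2}{2}+\gamma n .
$$

The normalizing constant of $\pi$ is a Gaussian average of a product of cosines. For fixed $\kappa$, a constant fraction of these factors can be negative, so the difficulty is to limit cancellation. We show that there is little cancellation after some shift of the model, and use Lemma 3.2 to undo the shift.

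Given the sum of two independent samples from a $\kappa$-model, their difference follows a zero-field model. This extends the proposition to arbitrary fields.

**Lemma 3.4.** Let $\mu$ be a $\kappa$-model with $K=A^\top A$.

(a) For all $u,v$,

$$
\log\mathbb E_\mu e^{\langle u+A^\top v,\,x-m_\mu\rangle}\le\tfrac52|u|^2+|v|^2+\gamma N.
$$

In particular, $|m_\nu-m_\mu|^2\le10(\mathrm{KL}(\nu\|\mu)+\gamma N)$ for every $\nu$.

(b) For every $\nu$, every $\Lambda\ge1$ and all functions $r_i:\{\pm1\}\to(0,\Lambda]$,

$$
\sum_i\big(\mathbb E_\nu\log r_i(x_i)+1-\mathbb E_\mu r_i(x_i)\big)\le\tfrac54\mathrm{KL}(\nu\|\mu)+4\sqrt{\Lambda\gamma}\,N .
$$

### 3.3 The Gibbs Sampler

The Gibbs sampler repeatedly redraws a uniformly chosen coordinate from its conditional distribution. One step reduces $\mathrm{KL}(\nu\|\mu)$ by at least $\mathcal E(\nu\|\mu)/N$, where

$$
\mathcal E(\nu\|\mu)=\sum_i\mathbb E_\nu\,\mathrm{KL}\big(\nu(x_i\mid x_{-i})\,\|\,\mu(x_i\mid x_{-i})\big).
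$$

**Proposition 3.5.** Let $0<\eta\le1/2$, $\kappa\log(1/\eta)\le c$ and $\|K\|\le1/\eta$. Then every $\nu$ satisfies

$$
\mathrm{KL}(\nu\|\mu)\le C\eta^{-15}\mathcal E(\nu\|\mu)+\eta N/2 .
$$

Started from the product distribution proportional to $e^{h^\top x}$, the Gibbs sampler reaches KL divergence $\eta N$ in $O(N\eta^{-16})$ steps.

Thus the chain can be trapped only at distributions whose evidence lower bound is already nearly optimal.

### 3.4 Unbounded Spectrum

Choose $L=\mathrm{poly}(1/\varepsilon)$. Let $A=K^{1/2}$, let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue above $L$, and put $Q=\Pi K$ and $K_1=K-Q$. Then $\|K_1\|\le L$ and $M\le N/L$. The algorithm has three steps.

1. Set $m_1=0$. For $k=1,\dots,T$, obtain $x_k$ by running the Gibbs sampler for $\mu_{m_k}$, and set $m_{k+1}=\frac1k\sum_{j\le k}x_j$. Return $x_k$ for a uniformly random $k$. Call its law $\nu$.
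2. Let $z$ be the average of polynomially many independent draws from $\nu$.
3. Draw a fresh $x\sim\nu$ and output its correction $x'$.

To estimate the evidence, we evaluate $\log Z(m_k)$ for a random $k$ by thermodynamic integration. Appendix E gives the parameters and proves Theorem 3.1.

## 4 Related Work

The contraction we use comes from Titsias (2025) and the concurrent work of Bui et al. (2025). Titsias also shows that its spherical case recovers a bound of Artemev et al. (2021). Those papers concern Gaussian latent variables. Bounding a supremum through a Gaussian variational distribution is the PAC-Bayesian technique of Audibert and Catoni (2011).

Mean-field errors for general Ising models were bounded by Basak and Mukherjee (2017), Jain et al. (2019) and Eldan (2020). Mukherjee and Sen (2022) treat linear regression. These works give error $o(N)$ under conditions such as $\|J\|_F^2=o(N)$, which $\kappa$-models need not satisfy. By Remark 2.1, no analysis of product distributions can reach our rate.

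The closest algorithm is that of Koehler et al. (2022), from which we take the relaxation (1). They correct it by rejection sampling, at a cost exponential in $\operatorname{tr}Q$. Mikulincer and Sohn (2025) prove rapid mixing with one negative outlier, and Wang (2026) and Guo et al. (2026) give further spectral criteria for rapid mixing. Where they apply, these results are more accurate than ours. By Theorem 5.1, however, no such criterion can cover all $\kappa$-models for a fixed $\kappa>0$ unless NP = RP. Earlier spectral hardness results are stated in terms of the width of the spectrum (Galanis et al., 2024).

Several other known ideas enter the proofs:

- Duplicating the variables is classical in statistical mechanics (Lebowitz, 1974).
- Lemma 3.4(b) is a form of entropic independence (Anari et al., 2022) with an additive defect. Its proof uses the contrastive bound of van den Oord et al. (2018).
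- Proposition 3.5 uses a localization scheme (Chen and Eldan, 2022) and a random submatrix argument in the style of Rudelson and Vershynin (2007). The study of slowly mixing chains through their nearly stationary distributions follows Liu et al. (2024).

## 5 Hard Instances

The exponential rate in Theorem 3.1 is optimal up to the constant in the exponent.

**Theorem 5.1.** Fix a sufficiently small rational $\kappa>0$ and put $\varepsilon=e^{-50/\kappa}$. Unless NP = RP, no randomized polynomial-time algorithm does either of the following for all $\kappa$-models:

(a) output a sample whose law $q$ satisfies $\mathrm{KL}(q\|\mu)\le\varepsilon N$;

(b) estimate $\log Z$ within $\varepsilon N$ with probability at least $3/4$.

This holds even when $h=0$ and $\|K\|\le1/\varepsilon$.

The sum of a block of signs lies on a lattice, and a weak quadratic penalty detects this lattice with strength $e^{-\pi^2/\kappa}$. Coupling $e^{O(1/\kappa)}$ blocks amplifies the effect until their average is pinned to the lattice. The averages can then encode a cut. A similar mechanism pins integer-valued Gaussian fields (Göpfert and Mack, 1982).

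## 6 Conclusions

For Ising models with $\lambda_{\max}(J)\le\kappa$ and small $\kappa$, the best polynomial-time error in the log evidence and in KL divergence is $Ne^{-\Theta(1/\kappa)}$, unless NP = RP. The upper bound holds however many negative eigenvalues there are and however large they are. Our two constants in the exponent do not match, and the running time is a polynomial of high degree in $1/\varepsilon$. It also remains open whether the Gibbs sampler alone attains this rate when $\|K\|$ is unbounded.

## A Proof of Lemma 3.2

Write $\operatorname{cl}$ for entrywise clipping to $[-1,1]$. Put $\lambda=\delta/(8B)$, so that $\tau=2/\lambda$.

**Step 1: the loss is controlled by $P$.** Let $t$ solve (4), and put

$$
r=A(t\circ d)-\xi,\qquad D_0=\sum_i|d_i|(1-\delta-t_i)_+,\qquad m=z+\frac{t\circ d}{1+\delta}.
$$

Then $\|m-x\|_1\le4\delta N+D_0$. The vector $x$ is determined by $x'$ and the indicators of $x_i\ne x_i'$. A Bernoulli($p$) variable has entropy at most $\delta+p\log(1/\delta)$, so

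$$
H(q)\ge H(\nu)-\delta N-\tfrac12\log(1/\delta)\,\mathbb E\|m-x\|_1 .
$$

Since $1-m_i^2\le2|m_i-x_i|$, independent rounding gives

$$
\mathbb E\big[|A(x'-z)|^2\mid x\big]\le\frac{|\xi+r|^2}{(1+\delta)^2}+2\kappa\|m-x\|_1\le|\xi|^2+\frac{|r|^2}{\delta}+2\kappa\|m-x\|_1 .
$$

Now expand $V(x')=V(z)+\langle h-Kz,x'-z\rangle-\frac12|A(x'-z)|^2$. Using $\frac12\log(1/\delta)+\kappa\le\tau/(2\delta)$, we obtain

$$
\mathcal F(q)\ge V(z)+H(\nu)-\tfrac12\mathbb E|\xi|^2-C\delta\log(1/\delta)N-\frac\tau\delta\,\mathbb EP(x). \tag{6}
$$

The choice $t=0$ shows that $P(x)\le N+|\xi|^2/(2\tau)$. This proves the claim for arbitrary $\nu$.

**Step 2: duality.** Write $|r|^2/(2\tau)=\max_v\{\langle v,r\rangle-\tau|v|^2/2\}$ and exchange the minimum and maximum. This gives a vector $v=v(x)$ such that, with $\beta=\beta_0+A^\top v$,

$$
P(x)=\sum_i|d_i|\,\varphi(\beta_i\operatorname{sign}d_i)-\langle v,\xi\rangle-\frac\tau2|v|^2,
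$$

where $\varphi(a)=\min_{0\le t\le1+\delta}\{ta+\frac12(1-\delta-t)_+\}$. Take $t=1+\delta$ for $a\le0$, $t=1-\delta$ for $0<a\le\frac12$, and $t=0$ otherwise. This shows

$$
\varphi(a)\le\min(a,\tfrac12)-\delta\min(|a|,\tfrac12).
$$

Let $g\sim\mathcal N(0,I-\Pi+\rho\Pi)$ be independent of $x$, and let $\theta=A^\top g$. Each $\theta_i$ has variance at most $\kappa$. Gaussian tail bounds give $\mathbb E(\theta_i-\frac12)_+\le\rho$ and $\mathbb E(\theta_i-\operatorname{cl}\theta_i)^2\le\rho$.

Since $\operatorname{cl}(a+\theta_i)\ge\min(a,\frac12)+\min(\theta_i,\frac12)$, we have $\min(a,\frac12)\le\mathbb E\operatorname{cl}(a+\theta_i)+\rho$. Define

$$
X(y,x)=\langle\operatorname{cl}(\beta_0+A^\top y),d\rangle-\langle y,\xi\rangle,\qquad \Sigma(\beta)=\sum_i(1-|z_i|)\min(|\beta_i|,\tfrac12).
$$

The symmetry of $\theta_i$ and the inequality $|d_i|\ge1-|z_i|$ give

$$
P(x)\le\mathbb E_gX(v+g,x)-\delta\Sigma(\beta)-\frac\tau2|v|^2+2\rho N. \tag{7}
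$$

**Step 3: the contracted variational distribution.** Let $\Psi(y)=\log\mathbb E_{x\sim\pi}e^{\lambda X(y,x)}$. For fixed $v$ and $g$,

$$
X(v+g,x)=\langle u+w,d\rangle-\langle v,\xi\rangle,
$$

where $w=\operatorname{cl}(\beta+\theta)-\operatorname{cl}\theta$ and $u=\operatorname{cl}\theta-\theta+A^\top\Pi g$. Here $|w_i|\le2$ and $w_i^2\le8\min(|\beta_i|,\frac12)$. The contraction gives

$$
\mathbb E|u|^2\le2\rho N+2\rho\operatorname{tr}(A^\top\Pi A)\le4\rho N.
$$

By (3), therefore,

$$
\mathbb E_g\Psi(v+g)\le B\lambda^2\big(4\rho N+|v|^2+8\Sigma(\beta)\big)+B\rho N .
$$

The function $e^{\lambda X-\Psi}$ has mean one when $x\sim\pi$ and $y\sim\mathcal N(0,I)$ are independent. Apply Donsker–Varadhan to the joint law of $x\sim\nu$ and $y=v(x)+g$:

$$
\lambda\,\mathbb EX(v+g,x)\le\mathbb E\Psi(v+g)+\mathrm{KL}(\nu\|\pi)+\tfrac12\mathbb E|v|^2+\tfrac M2(\rho-\log\rho-1).
$$

Substitute this in (7). The terms in $\Sigma(\beta)$ cancel because $8B\lambda=\delta$. The coefficient of $\mathbb E|v|^2$ is $B\lambda+\frac1{2\lambda}-\frac\tau2\le0$. Hence $\mathbb EP(x)\le C_B\,\rho\log(1/\rho)N/\delta$.

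With $\delta=\rho^{1/4}$, the total error in (6) is at most $C_B\rho^{1/4}\log(1/\rho)N$. This proves (5). ∎

## B Proof of Proposition 3.3

It suffices to treat $\kappa$-models and then halve $c_0$. Let $s$ be uniform on $\{\pm1\}^n$, let $g$ be standard Gaussian, and put $\theta=A^\top g$. Define

$$
p(y)=\mathbb E_se^{-|As-y|^2/2},\qquad \omega(t)=\max\{|\cos t|,\sqrt{5/6}\},\qquad W=\mathbb E\prod_i\omega(\theta_i).
$$

**Step 1: reduction to a lower bound on $p(0)$.** The Gaussian characteristic function gives

$$
\mathbb E_se^{\langle u,s\rangle-|As-y|^2/2}=\mathbb E\Big[e^{-\mathrm i\langle g,y\rangle}\prod_i\cosh(u_i+\mathrm i\theta_i)\Big].
$$

For real $a,t$,

$$
\frac{|\cosh(a+\mathrm it)|^2}{\cosh^2a}=\cos^2t+\tanh^2a\,\sin^2t\le\omega(t)^2\big(1+\tfrac15\tanh^2a\big).
$$

The inequality is linear in $\tanh^2a$ and holds at the endpoints $0$ and $1$.

Next, $b\tanh b-\log\cosh b\ge\frac12\tanh^2b$ for all $b$. Integrating the derivative of $r^{-1}\log\cosh(ra)$ over $1\le r\le\frac54$ therefore gives

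$$
\log\cosh a+\tfrac1{10}\tanh^2a\le\tfrac45\log\cosh\tfrac{5a}4 .
$$

Let $\pi_y(s)\propto e^{-|As-y|^2/2}$. Completing the square in $v$ and combining these bounds, we find

$$
\log\mathbb E_{\pi_y}e^{\langle u,s\rangle+\langle v,As-y\rangle}\le\frac45\sum_i\log\cosh\frac{5u_i}4+\frac{|v|^2}2+\log\frac W{p(y)}. \tag{8}
$$

It remains to show that $p(0)\ge e^{-\gamma n}W$.

**Step 2: comparison with a positive integral.** Let $\phi(t)=\cos t$ for $|t|\le\pi/2$ and $\phi(t)=0$ otherwise. We claim that, for an absolute $b>0$,

$$
W_0:=\mathbb E\prod_i\phi(\theta_i)\ge e^{-\zeta n}W,\qquad\zeta=4e^{-b^2/(2\kappa)}. \tag{9}
$$

Put $a=\pi/100$. The tents $(1-|t-ja|/a)_+$, $j\in\mathbb Z$, sum to one. For each $k\in\mathbb Z$, merge those with $|j-100k|\le10$ into one trapezoid. Multiply every unmerged tent by $0.96$. Finally, multiply every piece by $\phi(t-t_l)$, where $t_l$ is its centre. Call the resulting pieces $f_l(t-t_l)$. They have three properties.

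1. Their sum is at least $\omega$. Indeed, $\omega=|\cos|$ on the trapezoids, while $\omega\le\cos(\pi/10)<0.96\cos a$ on the unmerged tents.
2. For a small absolute $b>0$, the dilations $f_l^+(t)=\max_{|t'-t|\le b}f_l(t')$ satisfy $\sum_lf_l^+(t-t_l)\le1$. Within $5a$ of $\pi\mathbb Z$ only one piece contributes. Elsewhere the undilated sum is bounded away from one, and at most three uniformly Lipschitz pieces contribute.
3. $f_l(\alpha+\beta)f_l(\alpha-\beta)\le\phi(\alpha)^2f_l(\beta)^2$. This holds because $f_l$ is $\phi$ times an even log-concave function, and $\cos(\alpha+\beta)\cos(\alpha-\beta)\le\cos^2\alpha\cos^2\beta$.

For a multi-index $l=(l_1,\dots,l_n)$, define

$$
F_l(g)=e^{-|g|^2/2}\prod_if_{l_i}(\theta_i-t_{l_i}),\qquad F(g)=e^{-|g|^2/2}\prod_i\phi(\theta_i).
$$

Property 3 gives

$$
\sqrt{F_l(g)F_l(-g')}\le F\Big(\frac{g+g'}2\Big)F_l\Big(\frac{g-g'}2\Big).
$$

The Prékopa–Leindler inequality states that, for nonnegative functions, $G_3(\frac{g+g'}2)\ge\sqrt{G_1(g)G_2(g')}$ implies $\int G_3\ge(\int G_1\int G_2)^{1/2}$. It yields $\int F_l\le(\sup F_l)\int F$.

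Let $\Omega=\{g:\|A^\top g\|_\infty\le b\}$. By symmetry and Jensen's inequality, the Gaussian measure of $g_0+\Omega$ is at least $e^{-|g_0|^2/2}\Pr(\Omega)$. Therefore

$$
\Pr(\Omega)\sup F_l\le\mathbb E\prod_if^+_{l_i}(\theta_i-t_{l_i}).
$$

Summing over $l$ and using properties 1 and 2 gives $W\le W_0/\Pr(\Omega)$. Šidák's inequality for centred Gaussian vectors states that $\Pr(\Omega)\ge\prod_i\Pr(|\theta_i|\le b)$. For small $\kappa$ this product is at least $e^{-\zeta n}$, which proves (9).

**Step 3: some shift has little cancellation.** Let $\chi(t)=\max(-\cos t,0)$. Consider the polynomial

$$
R(\alpha)=\mathbb E\prod_i\big(\cos\theta_i+(1-\alpha)\chi(\theta_i)\big),\qquad\alpha\in\mathbb C.
$$

On the unit disc $|R|\le W$, and $R(0)\ge W_0\ge e^{-\zeta n}W$. By Jensen's formula, $\log R(0)$ is at most the average of $\log|R|$ on the unit circle. Hence the arc $|\arg\alpha|\le\sqrt\zeta$ contains a point with $|R(\alpha)|\ge We^{-\pi\sqrt\zeta n}$.

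At this point, expand the product over the set $T$ of factors that contribute $\chi$, and expand $\chi$ in its Fourier series. The absolute Fourier coefficients sum to $\frac2\pi+\frac12$. Each resulting Gaussian expectation is a value of $p_{T^c}$, the function $p$ with the columns in $T$ deleted.

Jensen's inequality over the signs in $T$ gives $p_{T^c}(y)\le e^{\kappa|T|/2}p(y)$. Since $|1-\alpha|\le\sqrt\zeta$, it follows that $|R(\alpha)|\le(1+2\sqrt\zeta)^n\max_yp(y)$. Thus some $y$ satisfies

$$
p(y)\ge We^{-6\sqrt\zeta n}.
$$

**Step 4: undoing the shift.** Put $\rho=\max\{6\sqrt\zeta,e^{-1/(8\kappa)}\}$. Both $p(0)$ and $W$ are multiplicative over independent copies of the model, so we may assume $n\ge1/\rho$.

Take $y$ from Step 3, let $\Pi$ project onto its span, and put $z=0$. Then $\xi=(I-\Pi)(As-y)$, and (8) shows that $\pi_y$ is $(2,\rho)$-concentrated. Lemma 3.2 with $\nu=\pi_y$ gives

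$$
\log(2^np(0))\ge H(\pi_y)-\tfrac12\mathbb E_{\pi_y}|As-y|^2-C\rho^{1/5}n=\log(2^np(y))-C\rho^{1/5}n .
$$

For small $\kappa$ and a suitable $c_0$, we have $\rho+C\rho^{1/5}\le e^{-c_0/\kappa}$. Hence $p(0)\ge e^{-\gamma n}W$. ∎

## C Proof of Lemma 3.4

Let $x,x'\sim\mu$ be independent. Condition on $x+x'$, and let $\Delta$ be the set where they disagree. The signs $s=(x-x')_\Delta/2$ have law proportional to $\exp(-\frac12|\sqrt2A_\Delta s|^2)$. This is a zero-field $2\kappa$-model.

**(a)** Apply Proposition 3.3 with $2u_\Delta$ and $\sqrt2v$, and use $\log\cosh a\le a^2/2$. This proves the bound with $x-x'$ in place of $x-m_\mu$. Jensen's inequality in $x'$ gives the first claim. The second follows from Donsker–Varadhan with $u=(m_\nu-m_\mu)/5$ and $v=0$.

**(b)** Apply Donsker–Varadhan to Proposition 3.3 with $v=0$, and optimize over $u$. For a zero-field model $\pi$ on $\Delta$ and any law $\sigma$, this gives

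$$
\mathrm{KL}(\sigma\|\pi)\ge\frac45\sum_{i\in\Delta}\big(\log2-H_\sigma(s_i)\big)-\gamma N. \tag{10}
$$

Let $R$ be a power of two with $\sqrt{\Lambda/\gamma}\le R<2\sqrt{\Lambda/\gamma}$. Start with replicas $(x^1,\dots,x^R)\sim\nu\otimes\mu^{\otimes(R-1)}$, and call $(x_i^1,\dots,x_i^R)$ row $i$. An *exchange* of replicas $a$ and $b$ keeps $x^a+x^b$ and all other replicas fixed. It redraws the remaining signs from their conditional law under $\mu^{\otimes R}$.

By the chain rule, an exchange lowers the KL divergence to $\mu^{\otimes R}$ by the expected left side of (10). Each redrawn sign is uniform, so the exchange symmetrizes the law of every row under the transposition $(a\,b)$.

The entropy of row $i$ increases by $\Pr(i\in\Delta)\log2$ minus the entropy of $s_i$ given the retained data in that row. Conditioning on all retained data can only lower the latter entropy. So the KL divergence falls by at least $\frac45$ of the total increase in row entropies, minus $\gamma N$.

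Perform the $R-1$ exchanges $(1,2)$, then $(1,3),(2,4)$, then $(1,5),\dots,(4,8)$, and so on. In its final law, row $i$ has one entry drawn from $\nu_i$ at a uniform position $U$ and independent entries from $\mu_i$ elsewhere. Its total entropy increase is therefore the mutual information $I_i$ between $U$ and the row. Thus

$$
\mathrm{KL}(\nu\|\mu)\ge\frac45\sum_iI_i-R\gamma N.
$$

Predicting $U=a$ with probability proportional to $r_i(x_i^a)$ shows that

$$
I_i\ge\mathbb E\log\frac{r_i(x_i^U)}{R^{-1}\sum_ar_i(x_i^a)}\ge\mathbb E_\nu\log r_i+1-\mathbb E_\mu r_i-\frac\Lambda R .
$$

Finally, $\frac54R\gamma+\Lambda/R\le4\sqrt{\Lambda\gamma}$. ∎

## D Proof of Proposition 3.5

Put $L=1/\eta$ and $J=\operatorname{diag}(K)-K$. Then

$$
J\preceq\kappa I,\qquad\|J\|\le L,\qquad|J_{ij}|\le\kappa,\qquad\sum_iJ_{ij}^2\le\kappa L.
$$

**Lemma D.1.** For independent $x\sim\nu$ and $x'\sim\mu$,

$$
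\mathrm{KL}(\nu\|\mu)\le\mathcal E(\nu\|\mu)+\tfrac12\mathbb E(x-x')^\top J(x-x').
$$

*Proof.* Let $\ell=h+Jx$. The chain rule gives

$$
H(\nu)\ge\sum_iH(x_i\mid x_{-i})=-\mathcal E(\nu\|\mu)+\mathbb E\sum_i\big(\log(2\cosh\ell_i)-x_i\ell_i\big).
$$

Also $\sum_i\log(2\cosh\ell_i)\ge H(\mu)+\langle\ell,m_\mu\rangle$. Hence $H(\mu)-H(\nu)\le\mathcal E(\nu\|\mu)-\mathbb E\langle\ell,x'-x\rangle$. Add to this the expectation of

$$
V(x')-V(x)=\langle\ell,x'-x\rangle+\tfrac12(x'-x)^\top J(x'-x).\qquad∎
$$

**Lemma D.2.** Let $S$ contain each index independently with probability $\rho\le L^{-2}$, and suppose $400\kappa\log(1/\rho)\le1$. There is $\Gamma(S)$ with $\mathbb E\Gamma\le CL^2\rho^{3/2}N$ such that

$$
e^\top Je\le\tfrac1{20}\|e_{S^c}\|_1+\Gamma(S)\qquad\text{for all }e\in[-1,1]^N.
$$

*Proof.* Let $\sigma_i$ be independent uniform signs, and put $\zeta_j=\sum_{i\in S}\sigma_iJ_{ij}$. The contraction principle with an offset (Meir and Zhang, 2003) states that

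$$
\mathbb E\sup_e\Big[\psi(e)+\sum_i\sigma_i|a_i(e)|\Big]\le\mathbb E\sup_e\Big[\psi(e)+\sum_i\sigma_ia_i(e)\Big].
$$

After symmetrization it gives, for a fixed set $U$ and $b\ge0$,

$$
\mathbb E\sup_{e\in[-1,1]^U}\Big[\sum_{i\in S}|(Je)_i|-\rho\|Je\|_1-b\|e\|_1\Big]\le\sum_{j\in U}\mathbb E(2|\zeta_j|-b)_+ . \tag{11}
$$

We split $e^\top Je$ into three terms.

*The block $S^c\times S^c$.* It is at most $\kappa\|e_{S^c}\|_1\le0.01\|e_{S^c}\|_1$.

*The cross term.* It is at most $2\sum_{i\in S}|(Je_{S^c})_i|$. Use (11) with $U=[N]$ and $b=0.01$. For $a=400\log(1/\rho)$ we have $a|J_{ij}|\le1$, so

$$
\mathbb E\exp(a\zeta_j)\le\exp(\rho a^2\kappa L)\le C.
$$

The right side of (11) is therefore at most $C\rho^2N$. Moreover, for every $e\in[-1,1]^N$,

$$
\rho\|Je\|_1\le\rho L\sqrt{N\|e\|_1}\le0.01\|e\|_1+25\rho^2L^2N.
$$

So the cross term is at most $0.04\|e_{S^c}\|_1$ plus a function of $S$ with mean at most $CL^2\rho^2N$.

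*The block $S\times S$.* As $J$ has zero diagonal, $e_S^\top Je_S=4\,\mathbb E_I\,e_{S\cap I}^\top Je_{S\setminus I}$ for a uniform subset $I$ of $[N]$. Condition on $I$ and $U=S\setminus I$. Enlarge $S\cap I$ by a fresh sample of density $\rho$ from $I^c$, and apply (11) with $b=0$. This bounds the expected supremum of the bilinear form by

$$
\rho L\sqrt{N|U|}+2|U|\sqrt{\rho\kappa L}.
$$

Its mean is at most $3L\rho^{3/2}N$. ∎

We now prove the proposition. Let $\rho=(\eta^3/C_1)^4$ for a large absolute $C_1$, and let $\delta=\rho^{3/2}$. Choose $c$ so small that Lemma D.2 applies and $4\sqrt{\gamma/\delta}\le\delta$.

**Noisy observations.** Draw $x\sim\nu$. At independent exponential times of mean one, reveal for each $i$ a sign $o_i$ that differs from $x_i$ with probability $\delta$. Let $S_t$ be the set of unobserved indices at time $t$.

Let $\nu_t$ and $\mu_t$ be the posteriors given these observations, under the priors $\nu$ and $\mu$. Observations change only the field, so $\mu_t$ is a $\kappa$-model with the same $K$. Put $f(t)=\mathbb E\,\mathrm{KL}(\nu_t\|\mu_t)$. By the chain rule,

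$$
-f'(t)=\mathbb E\sum_{i\in S_t}\mathrm{KL}\big(\nu_t(o_i)\,\|\,\mu_t(o_i)\big),
$$

where $\nu_t(o_i)$ and $\mu_t(o_i)$ denote the predictive laws of $o_i$.

For $i\in S_t$, let $r_i(x_i)$ be the average of $\nu_t(o_i)/\mu_t(o_i)$ over the noise, given $x_i$. For other $i$, let $r_i=1$. Then $r_i\le1/\delta$ and $\mathbb E_{\mu_t}r_i=1$. By Jensen's inequality, $\mathbb E_{\nu_t}\log r_i$ is at least the $i$th summand above.

Lemma 3.4(b) now gives $-f'\le\frac54f+\delta N$. At $T=\log(1/\rho)$ we obtain

$$
\mathrm{KL}(\nu\|\mu)=f(0)\le\rho^{-5/4}\big(f(T)+\delta N\big). \tag{12}
$$

**The remaining divergence.** The set $S=S_T$ has the law in Lemma D.2. Given the observations, draw $x'\sim\mu_T$ independently of $x$, and put $e=(x-x')/2$.

On $S^c$, the vector $x$ disagrees with $o$ in at most $\delta N$ places on average. Apply Lemma 3.4(b) with $r_i=\exp(-\mathbf 1\{x_i\ne o_i\})$ on $S^c$ and $r_i=1$ on $S$. It shows that $x'$ disagrees with $o$ in at most $2f(T)+4\delta N$ places on average. Thus

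$$
\mathbb E\|e_{S^c}\|_1\le2f(T)+5\delta N.
$$

The observation channel is the same under both priors, so the chain rule gives $\mathbb E\,\mathcal E(\nu_T\|\mu_T)\le\mathcal E(\nu\|\mu)$. Lemmas D.1 and D.2 then yield

$$
f(T)\le\mathcal E(\nu\|\mu)+2\,\mathbb E\,e^\top Je\le\mathcal E(\nu\|\mu)+\tfrac15f(T)+CL^2\rho^{3/2}N .
$$

Together with (12), this gives

$$
\mathrm{KL}(\nu\|\mu)\le C\rho^{-5/4}\mathcal E(\nu\|\mu)+CL^2\rho^{1/4}N,
$$

which is the stated inequality when $C_1$ is large.

It follows that each Gibbs step multiplies the excess of the divergence over $\eta N/2$ by at most $1-\eta^{15}/(CN)$. The initial divergence is at most $LN/2$, which gives the bound on the number of steps. ∎

## E Proof of Theorem 3.1

Take $L=\lceil(C_2/\varepsilon)^5\rceil$ for a large absolute $C_2$, and set $\eta=L^{-3}$ and $\rho=1/L$. Choose $c$ so that Proposition 3.5 applies at accuracy $\eta$, and so that $\gamma\le\eta$ and $e^{-1/(8\kappa)}\le\rho$. Use the decomposition of Section 3.4, and define

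$$
\mathcal F_0(\nu)=H(\nu)+\mathbb E_\nu\big[h^\top x-\tfrac12x^\top K_1x\big],\qquad\mathcal G(\nu)=\mathcal F_0(\nu)-\tfrac12m_\nu^\top Qm_\nu .
$$

For all $m$ and $\nu$,

$$
\log Z(m)-\mathrm{KL}(\nu\|\mu_m)=\mathcal F_0(\nu)+\tfrac12m^\top Qm-m^\top Qm_\nu\ \ge\ \mathcal G(\nu). \tag{13}
$$

**The outer loop.** Run each Gibbs sampler to accuracy $\eta N$. Let $\ell_k(m)=\frac12m^\top Qm-m^\top Qx_k$. Since $m_{k+1}$ minimizes $\sum_{j\le k}\ell_j$, induction gives

$$
\sum_{k\le T}\ell_k(m_{k+1})\le\sum_{k\le T}\ell_k(m_{T+1})=-\tfrac T2\,m_{T+1}^\top Qm_{T+1}.
$$

Also $\ell_k(m_k)-\ell_k(m_{k+1})\le\|Q\|\,|m_k-x_k|^2/k\le4N^2/k$. Choose a polynomial $T$ with $4N^2(1+\log T)/T\le\eta N$.

Apply the equality in (13) to $m_k$ and the conditional law of $x_k$, and average over $k$ and the run. Concavity of $\mathcal F_0$ and the identity $\mathbb Em_{T+1}=m_\nu$ give

$$
\log Z\le\frac1T\sum_k\mathbb E\log Z(m_k)\le\mathcal G(\nu)+2\eta N. \tag{14}
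$$

**Concentration.** Let $m_*$ minimize $Z(m)$ on $[-1,1]^N$, and put $\pi=\mu_{m_*}$. By (13) and (14), $\mathrm{KL}(\nu\|\pi)\le2\eta N\le\rho N$. Lemma 3.4(a) gives $|m_\nu-m_\pi|^2\le30\eta N$.

Let $z$ be the average of $NL^6$ independent draws from $\nu$. By Markov's inequality, $|z-m_\pi|^2\le C\eta N$ except with probability $L^{-3}$. We check that $\pi$ satisfies (3) on this event, with an absolute $B$.

Take $r_i=\exp(\frac52w_i(x_i-m_{\pi,i}))\le e^5$ in Lemma 3.4(b). Donsker–Varadhan gives

$$
\log\mathbb E_\pi e^{2\langle w,x-m_\pi\rangle}\le C\sum_i(1-|m_{\pi,i}|)w_i^2+C\sqrt\gamma\,N .
$$

The matrix $(I-\Pi)A$ is a factor of $K_1$. So this bound, Lemma 3.4(a) and Cauchy–Schwarz give (3) with centre $m_\pi$. Moving the centre to $z$ adds at most

$$
|u|^2+|v|^2+(1+L)|z-m_\pi|^2+C\|z-m_\pi\|_1\le|u|^2+|v|^2+C\rho N.
$$

This proves (3) with centre $z$.

**The correction.** Lemma 3.2 applies on the event above. Off that event, its second bound has error at most $CL^2N$, because $|\xi|^2\le4LN$.

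As a function of $z$, the expression $V(z)+H(\nu)-\frac12\mathbb E_\nu|\xi|^2$ is quadratic with Hessian $-(K+K_1)$, and it equals $\mathcal G(\nu)$ at $z=m_\nu$. Since $\mathbb Ez=m_\nu$, its expectation is at least $\mathcal G(\nu)-NL^{-6}$. By concavity of $\mathcal F$, the output law satisfies

$$
\mathcal F(q)\ge\mathcal G(\nu)-CL^{-1/5}N. \tag{15}
$$

Together with (14), this gives $\mathrm{KL}(q\|\mu)\le CL^{-1/5}N$ and proves (a). By Lemma 3.4(a), the average of $O(1/\varepsilon)$ outputs is a valid $\hat m$ with probability at least $0.9$.

**The evidence.** For uniform $k$, the quantity $\log Z(m_k)-\log Z$ is nonnegative. By (14), (15) and $\mathcal F(q)\le\log Z$, its mean is at most $CL^{-1/5}N$. So it is at most $\varepsilon N/2$ with probability at least $0.9$.

To estimate $\log Z(m_k)$, let $U(x)=\frac12x^\top K_1x\in[0,LN/2]$ and

$$
\psi(b)=\tfrac12m_k^\top Qm_k+\log\sum_xe^{(h-Qm_k)^\top x-bU(x)}.
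$$

Then $\psi(0)$ is explicit and $\psi(1)=\log Z(m_k)$. Put $n=L^2$ and $\psi_j=\psi(j/n)$. For $1\le j\le n$, let $u_j$ be the mean of $U$ under the output of the Gibbs sampler at $b=j/n$. Using that output as a variational distribution at the two neighbouring values of $b$ gives

$$
\psi_j-\psi_{j+1}-\eta N\le u_j/n\le\psi_{j-1}-\psi_j+\eta N .
$$

Sum over $j$ and use $-LN/2\le\psi'\le0$. It follows that $\psi(0)-\frac1n\sum_ju_j$ is within $2N/L$ of $\psi(1)$. By Hoeffding's inequality, $\mathrm{poly}(L)$ runs estimate all the $u_j$ within $N/L$ with probability at least $0.95$. A union bound proves (b). ∎

## F Proof of Theorem 5.1

MAX-CUT on cubic graphs is APX-hard (Alimonti and Kann, 2000). Hence, for some absolute $a_0>0$, it is NP-hard to approximate the maximum cut of an $n$-vertex cubic graph within $a_0n$.

**Construction.** Given such a graph with edge set $E$, put

$$
r=2\lceil e^{11/\kappa}\rceil,\qquad m=8r^3,\qquad\Lambda=\kappa^{-2}.
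$$

Give each vertex $v$ a total of $r$ blocks, each containing $2m+1$ signs. Let $s_{va}\in\mathbb Z+\frac12$ be half the sum of block $a$, and let $t_v=\frac1r\sum_as_{va}$. Set $h=0$ and define $K\succeq0$ by the identity of quadratic forms

$$
\tfrac12x^\top Kx=\kappa\sum_{v,a}(s_{va}-t_v)^2+\Lambda G(t),\qquad G(t)=|t|^2+\sum_{uv\in E}(t_u+t_v)^2 .
$$

For small $\kappa$, we have $k_{ii}\le\kappa/2+2\Lambda/r^2\le\kappa$ and $\|K\|\le2m+1\le1/\varepsilon$. Also $N=nr(2m+1)\le n/\varepsilon$.

For a half-integer vector $t'$, replacing each entry by half its sign does not increase $G$. Therefore

$$
G(t')\ge n/4+|E|-\operatorname{cut}(\operatorname{sign}t'),
$$

and the minimum of $G$ over such vectors is $G_*=n/4+|E|-\operatorname{maxcut}\le2n$.

**Upper bound on the weights.** Let $b=\binom{2m+1}m$ and $\vartheta(u)=\sum_{j\in\mathbb Z}e^{-\kappa(j-u)^2}$. Poisson summation gives

$$
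\vartheta(u)=\sqrt{\pi/\kappa}\sum_{k\in\mathbb Z}e^{-\pi^2k^2/\kappa}\cos(2\pi ku).
$$

For $|u|\le\frac12$ we have $1-\cos2\pi u\ge8u^2$, and so $\vartheta(u)\le\vartheta(0)\exp(-8e^{-\pi^2/\kappa}u^2)$.

Fix $t$ and write $t=t'+u$, with $t'$ a nearest half-integer vector. Each value of a block sum has at most $b$ realizations. Dropping the constraints on the averages, the total weight of the configurations with this $t$ is at most

$$
Z_0\exp\big(-8re^{-\pi^2/\kappa}|u|^2-\Lambda G(t)\big),\qquad Z_0=(b\,\vartheta(0))^{rn}.
$$

Since $G(u)\le7|u|^2$, we have $\Lambda G(t)\ge(\Lambda-1)G(t')-7\Lambda^2|u|^2$. For small $\kappa$, $8re^{-\pi^2/\kappa}\ge7\Lambda^2$. So the weight is at most

$$
Z_0e^{-(\Lambda-1)G(t')}. \tag{16}
$$

There are at most $e^{Cn/\kappa}$ possible values of $t$.

**Lower bound on $Z$.** Fix $t\in\{\pm\frac12\}^n$ with $G(t)=G_*$. At a vertex $v$, write $s_{va}=t_v+j_a$. Consider independent integers $j_a$ with probabilities $e^{-\kappa j^2}/\vartheta(0)$. Their variance is $O(1/\kappa)$. Symmetry, Cauchy–Schwarz and Chebyshev's inequality give

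$$
\Pr\Big(\sum_{a\le r}j_a=0\Big)=\sum_k\Pr\Big(\sum_{a\le r/2}j_a=k\Big)^2\ge c\sqrt{\kappa/r}\ge\frac2r .
$$

Also $\Pr(\max_a|j_a|>r)\le1/r$. When $|j_a|\le r$, the block has at least $b(1-r(r+1)/m)$ realizations, and the product of these counts over the $r$ blocks is at least $b^r/2$. Hence $Z\ge Z_0(2r)^{-n}e^{-\Lambda G_*}$. Combining this with (16) gives

$$
|\log Z-\log Z_0+\Lambda G_*|\le Cn/\kappa. \tag{17}
$$

**The reductions.** The number $\log Z_0$ is explicit. By (17), an estimate of $\log Z$ within $\varepsilon N\le n$ determines the maximum cut within $C\kappa n$. This is less than $a_0n$ for small $\kappa$, which proves (b).

For (a), let $\mathcal B$ be the event that $\operatorname{sign}t'$ misses the maximum cut by more than $a_0n$. By (16) and (17), for small $\kappa$,

$$
\mu(\mathcal B)\le\exp\big(Cn/\kappa-(\Lambda-1)a_0n\big)\le e^{-10n}.
$$

If $\mathrm{KL}(q\|\mu)\le n$, data processing gives $q(\mathcal B)\le(n+\log2)/(10n)<1/4$. One sample then yields a nearly maximum cut.

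Either algorithm would therefore put NP in BPP, which implies NP = RP. ∎
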